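# Valid Inequalities for Relief-based Anesthesiologist Scheduling: A Sharp Threshold at $1-1/e$ in the Original Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sinha, Bansal, Ozaltin and Russell strengthen their stochastic anesthesiologist scheduling model with first-stage inequalities that are exact for one anesthesiologist or one operating room. We determine how close these inequalities come to the full first-stage convex hull, and how far other inequalities in the same variables can improve on them. The *strength* of a relaxation is the largest fraction of its fractional assignments that a random integer schedule with the same relief-time probabilities can always deliver. We prove that their relaxation has strength above $1-1/e$, and that this constant is asymptotically tight. The constant is also a threshold. Consider $n$ anesthesiologists, $\Theta(n)$ rooms, a fixed supervision limit $k$ and $|T|\ge2$ periods. For any fixed strength strictly between $1-1/e$ and $1$, the least number of inequalities in the original variables is $|T|\,2^{\Theta(n)}$. The obstruction also affects the model's own objective. With three periods and at most $kn/2$ rooms, every such relaxation of subexponential size has an instance on which its linear programming bound is at most $7/8+o(1)$ times the bound from the convex hull. The lower bounds concern first-stage formulations that are fixed before the costs and scenarios are known.

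**Keywords:** OR in health services; Anesthesiologist scheduling; Valid inequalities; Approximate formulations; Preemptive open shop

## 1 Introduction

Many anesthesiology departments send their physicians home in an order announced in advance (Wax and McCormick 2017). Rotating this order spreads late days across the staff. It also links the staffing decisions, because keeping one anesthesiologist on duty means keeping everyone who comes later in the order.

Sinha, Bansal, Ozaltin and Russell (henceforth Sinha et al.) model this setting as a two-stage stochastic program called `SASH`. Its first stage chooses relief times and assigns the anesthesiologists on duty to operating rooms (ORs). They derive lifted inequalities from the relief order and report large reductions in solution time. They also prove that their inequalities give the convex hulls of two subsystems, one with a single anesthesiologist and one with a single OR.

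This leaves two questions. How much is lost when all anesthesiologists and ORs interact? Could another compact family of inequalities, perhaps derived from larger subsystems, recover that loss?

We answer both in the worst case. A fractional solution prescribes a probability for each relief time and each assignment. If it satisfies the inequalities of Sinha et al., some random schedule has exactly those relief probabilities and delivers a $1-1/e$ share of every assignment probability. For large instances, no formulation of subexponential size in the same variables guarantees a larger constant share. Their inequalities are therefore asymptotically optimal in this class.

Section 2 discusses earlier work, and Section 3 states the model and defines strength. Section 4 determines the strength of the lifted inequalities. Section 5 bounds the size of stronger relaxations, and Section 6 concludes.

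## 2 Literature Review

Section 2.1 covers related scheduling results, and Section 2.2 covers the size of approximate formulations. Section 2.3 lists our contributions.

### 2.1 Provider Scheduling and Scheduling with Deadlines

Rath et al. (2017) and Tsang et al. (2024) schedule surgeries and anesthesiologists jointly under uncertain durations. Sinha et al. take the surgical schedule as given and impose a relief order. Their Propositions 4 and 6 are the two convex hull results described above, and are the closest earlier work. They give no guarantee for the full first-stage set.

When each anesthesiologist covers one OR, a single period of our analysis is a preemptive open shop with job deadlines. Gonzalez and Sahni (1976) show that job and machine load conditions characterize feasibility for a common deadline. Cho and Sahni (1981) treat several deadlines by linear programming. We find the exact speed at which the load conditions suffice for $d$ distinct deadlines. The geometric sequence in our tight example, and the resulting constant, also appear in the work of Chen et al. (1995) on online preemptive scheduling.

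### 2.2 Size of Approximate Formulations

Comparing classes of valid inequalities by a worst-case ratio goes back to Goemans (1995). Lower bounds on formulations without auxiliary variables were obtained by Kaibel and Weltge (2015). Approximate versions are known for capacitated facility location (Kolliopoulos and Moysoglou 2013), knapsack (Faenza and Sanità 2015) and unions of polytopes (Conforti et al. 2020). We follow the general strategy of these papers: construct many points that must be cut off, and show that one inequality cuts off few of them. Here the resulting bound begins exactly at the constant attained by a compact formulation.

Faenza and Sanità (2015) also approximate any down-monotone polytope in $\mathbb R^p$ within $1-\varepsilon$ using $O(\varepsilon^{-1}\log(p/\varepsilon))^p$ inequalities. With $n$ anesthesiologists and $m$ ORs, one period already has $p=nm$ assignment variables. Our upper bound is exponential only in $n+m$.

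### 2.3 Contributions

i. We show that the relaxation of Sinha et al. has strength above $1-1/e$ for all instance sizes, and that the constant is asymptotically tight (Proposition 3). Convexifying larger subsystems gives no asymptotic gain while they are small relative to both $n$ and $m/k$ (Proposition 4).

ii. We show that any fixed strength in $(1-1/e,1)$ requires $|T|\,2^{\Theta(n)}$ inequalities in the original variables, and that this many suffice, when $k$ is fixed and $m=\Theta(n)$ (Theorem 1).

iii. We show that the obstruction costs a constant factor in the linear programming (LP) bound of `SASH` on suitable three-period, two-scenario instances (Proposition 8).

## 3 Model Formulation

Let $I=\{1,\dots,n\}$ list the anesthesiologists in relief order. Let $J$ be a set of $m$ ORs, and let $T=\{1,\dots,|T|\}$, with $|T|\ge2$, be the set of periods. An anesthesiologist can cover up to $k$ ORs at once, where $k$ is a positive integer.

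The binary variable $x_{i,t}$ indicates that $i$ is relieved at the end of period $t$, and $y_{i,j,t}$ indicates that $i$ covers OR $j$ in period $t$. We abbreviate $z_{i,t}=\sum_{\tau\ge t}x_{i,\tau}$, which indicates that $i$ is on duty in period $t$. The first-stage set $\mathcal P$ of Sinha et al. consists of the binary solutions of

$$\sum_{t\in T}x_{i,t}=1\qquad\forall i\in I,\tag{1a}$$

$$z_{i,t}\le z_{i+1,t}\qquad\forall i<n,\ t\in T,\tag{1b}$$

$$\sum_{i\in I}y_{i,j,t}\le1\qquad\forall j\in J,\ t\in T,\tag{1c}$$

$$\sum_{j\in J}y_{i,j,t}\le kz_{i,t}\qquad\forall i\in I,\ t\in T.\tag{1d}$$

Let $\pi_{j,t}$ be the probability that the last surgery in OR $j$ ends in period $t$ or later. Their reformulation of `SASH` minimizes

$$\sum_{i,t}c_tx_{i,t}+c^h\sum_{j}\sum_{t<|T|}\pi_{j,t+1}\eta_{j,t}+c^u\sum_{j,t}\pi_{j,t}\Big(1-\sum_iy_{i,j,t}\Big)\tag{2}$$

over $(x,y)\in\mathcal P$ and $\eta\ge0$, subject to $\eta_{j,t}\ge y_{i,j,t}-y_{i,j,t+1}$ for all $i$. The three terms are the costs of relief, handoffs and under-staffing. Their lifted inequalities are

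$$\sum_{i'\le i}y_{i',j,t}\le z_{i,t}\qquad\forall i\in I,\ j\in J,\ t\in T.\tag{3}$$

Let $\mathcal X$ be the set of $x\ge0$ satisfying (1a) and (1b). Let $\mathcal F_{\rm VI}$ be the set of $(x,y)$ with $x\in\mathcal X$ and $y\ge0$ that satisfy (1d) and (3). These constraints imply (1c), so $\mathcal F_{\rm VI}$ is the first-stage relaxation of Sinha et al.

**Definition 1.** *A* relaxation *is a polyhedron $\mathcal F\supseteq\mathcal P$ obtained by adding linear inequalities in $(x,y)$ to the conditions $x\in\mathcal X$, $y\ge0$. Its* size *is the least number of added inequalities that describe it. Its* strength *is the largest $\alpha\in[0,1]$ such that*

$$(x,y)\in\mathcal F\ \Longrightarrow\ (x,\alpha y)\in\operatorname{conv}(\mathcal P).$$

Setting entries of $y$ to zero preserves membership in $\mathcal P$. By separation, strength at least $\alpha$ is therefore equivalent to

$$\max_{\mathcal P}\,(w\cdot y-c\cdot x)\ \ge\ \sup_{\mathcal F}\,(\alpha\,w\cdot y-c\cdot x)$$

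for all relief costs $(c_{i,t})$ and all coverage values $(w_{i,j,t})\ge0$.

We next reduce membership in $\operatorname{conv}(\mathcal P)$ to single periods. A *profile* is a vector $z$ with $0\le z_1\le\dots\le z_n$. Put $z_0=0$, $I_a=\{a,\dots,n\}$ and $A_z(s)=\{i:z_i\ge s\}$.

For $A\subseteq I$, let $B(A)$ be the set of nonnegative $n\times m$ matrices with column sums at most $1$, row sums at most $k$, and zero rows outside $A$. This polytope is integral by total unimodularity. For a real matrix $w$, let $\nu(A,w)=\max\{w\cdot y:y\in B(A)\}$. Define

$$K(z)=\sum_{a=1}^n(z_a-z_{a-1})B(I_a),\qquad \Phi(z,w)=\sum_{a=1}^n(z_a-z_{a-1})\,\nu(I_a,w)=\int_0^\infty\nu(A_z(s),w)\,ds,\tag{4}$$

where the first sum is a Minkowski sum. Then $\Phi(z,w)$ is the maximum of $w\cdot y$ over $K(z)$, and it is linear in $z$. The polytope $K(z)$ is down-closed, meaning that $0\le y'\le y\in K(z)$ implies $y'\in K(z)$. Hence, for $y\ge0$,

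$$y\in K(z)\iff w\cdot y\le\Phi(z,w)\ \text{ for all }w\ge0.\tag{5}$$

Write $z^t=(z_{i,t})_i$ and $y^t=(y_{i,j,t})_{i,j}$. The following observation is an application of disjunctive programming (Balas 1998).

**Proposition 1.** *A point $(x,y)$ lies in $\operatorname{conv}(\mathcal P)$ if and only if $x\in\mathcal X$ and $y^t\in K(z^t)$ for every $t\in T$.*

*Proof.* At a point of $\mathcal P$, the profile $z^t$ indicates a set $A$ that is empty or equal to some $I_a$, and $y^t\in B(A)=K(z^t)$. The inequalities in (5) are linear in $(z,y)$, so they persist under convex combinations.

Conversely, write $y^t=\sum_a(z_{a,t}-z_{a-1,t})\,y^{t,a}$ with $y^{t,a}\in B(I_a)$. Draw $s$ uniformly from $(0,1]$, and relieve $i$ at the end of the last period $t$ with $z_{i,t}\ge s$. This respects the relief order. The set on duty in period $t$ is $I_a$ with probability $z_{a,t}-z_{a-1,t}$, and is empty with the remaining probability. When it is $I_a$, use a random vertex of $B(I_a)$ with mean $y^{t,a}$. The resulting random schedule lies in $\mathcal P$ and has mean $(x,y)$. □

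## 4 Strength of the Valid Inequalities

Let $\gamma_d=1-(1-1/d)^d$. Then $\gamma_1=1$. For $d\ge2$ we have $(1-1/d)^d<1/e<(1-1/d)^{d-1}$, so

$$1-\frac1e<\gamma_d\le1-\frac1e+\frac1{ed}.\tag{6}$$

Our guarantee includes a parameter $\delta$ that bounds how heavily each anesthesiologist is used. The case $\delta=1$ applies to $\mathcal F_{\rm VI}$. Small values of $\delta$ are needed for the lower bounds.

**Proposition 2.** *Let $z$ be a profile with at most $d$ distinct positive values, and let $0<\delta\le1$. Suppose that $y\ge0$ satisfies*

$$\sum_jy_{i,j}\le\delta kz_i\quad\forall i,\qquad\qquad\sum_{i'\le i}y_{i',j}\le z_i\quad\forall i,j.\tag{7}$$

*Then $\delta^{-1}\big(1-(1-\delta/d)^d\big)\,y\in K(z)$. In particular, $(1-\delta/2)\,y\in K(z)$.*

The proof is in Appendix A and has two steps. We first spread the assignments of each anesthesiologist $i$ over a final portion of $(0,z_i]$. This can overload an OR at some points, but its cumulative load up to any $z_a$ is at most $z_a$. We then show that cumulative feasibility is enough, because the dual prices of the ORs can be chosen to fall as anesthesiologists leave.

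The next example shows that for $\delta=1$ the factor $\gamma_d$ is best possible for every $d$ and $k$. For a vector $\xi\in\mathbb R^n_+$ and a set $S\subseteq J$, let $\xi[S]$ be the matrix whose columns in $S$ equal $\xi$ and whose other columns are zero.

**Example 1.** Let $r\ge2$ be an integer with $n\ge2r-1$ and $m\ge kr$. Define

$$\bar z_{n-l}=(1-1/r)^{\min\{l,\,r-1\}}\qquad(l=0,\dots,2r-2),$$

and set all earlier entries to zero. This profile has $r$ distinct positive values. Put $\bar\xi=\bar z/r$, and choose $S\subseteq J$ with $|S|=kr$.

The row sums of $\bar\xi[S]$ are $k\bar z_i$. The first $r$ positive entries of $\bar z$ are equal, and the corresponding entries of $\bar\xi$ sum to their common value. Every later entry satisfies $\bar\xi_i=\bar z_i-\bar z_{i-1}$. Thus $\bar\xi[S]$ satisfies (7) with $\delta=1$, and each column in $S$ sums to $1$.

If $w$ is the indicator matrix of the columns in $S$, then $\nu(A,w)=k\min\{|A|,r\}$. By (4) and (5), for every profile $z$ and every $y\in K(z)$,

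$$\sum_{i\in I}\sum_{j\in S}y_{i,j}\le k\sum_{i>n-r}z_i.\tag{8}$$

At $\bar z$ the right side is $kr\gamma_r$, while at $\bar\xi[S]$ the left side is $kr$. Hence $\alpha\,\bar\xi[S]\notin K(\bar z)$ for all $\alpha>\gamma_r$.

Finally, define $\bar x\in\mathcal X$ by $\bar x_{i,1}=1-\bar z_i$ and $\bar x_{i,|T|}=\bar z_i$. Its profile is $\bar z$ in every period $t\ge2$. The relaxation $\mathcal F_{\rm VI}$ allows all of $S$ to be covered in such a period. Yet every random schedule with relief probabilities $\bar x$ leaves at least a $(1-1/r)^r$ share of $S$ uncovered on average.

**Proposition 3.** *The strength of $\mathcal F_{\rm VI}$ is at least $\gamma_n>1-1/e$. If $r=\min\{\lceil n/2\rceil,\lfloor m/k\rfloor\}\ge2$, it is at most $\gamma_r$.*

*Proof.* For the first claim, apply Proposition 2 with $\delta=1$ and $d=n$ in each period, and then Proposition 1. For the second, take $x=\bar x$ and $y^2=\bar\xi[S]$ from Example 1, with no assignments in other periods. □

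Schedules A and B of Sinha et al. have $n=14$, $m=18$ and $k=3$. At that size the strength lies between $0.645$ and $0.666$.

Their lifting step is essential for a constant guarantee. Suppose (3) is replaced by (1c) and the unlifted inequalities $y_{i,j,t}\le z_{i,t}$. Then $z_{i,2}=y_{i,j,2}=1/n$, for all $i$ and one OR $j$, is allowed. It covers that OR fully although someone is on duty only with probability $1/n$, so the strength is at most $1/n$.

For $k=1$, read $i$ as a job with deadline $z_i$, $j$ as a machine, and $y_{i,j}$ as a processing time. Then $K(z)$ is the set of feasible preemptive open shop instances. Proposition 2 and Example 1 say that, with $d$ distinct deadlines, the job and machine load conditions guarantee feasibility at speed $1/\gamma_d<e/(e-1)$ and at no lower speed.

A natural way to extend the work of Sinha et al. is to convexify subsystems with several anesthesiologists or several ORs. The next result limits what this can achieve, however many inequalities it produces.

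**Proposition 4.** *Let $r$ be as in Example 1, and let $1\le b\le r$. Consider the relaxation given by all valid inequalities for $\mathcal P$ whose $y$-variables involve at most $b$ anesthesiologists or at most $b$ ORs. Its strength is at most $\gamma_r/(1-b/(2kr))$.*

*Proof.* Put $\lambda=1-b/(2kr)$. By Example 1, it suffices to show that the point with $x=\bar x$, $y^2=\lambda\bar\xi[S]$ and no other assignments satisfies all these inequalities. By Proposition 1, this holds if every restriction of $\lambda\bar\xi[S]$ to at most $b$ columns or at most $b$ rows lies in $K(\bar z)$.

For columns, apply Proposition 2 with $\delta=b/(kr)$. For a set $A$ of at most $b$ rows, let $y^{(a)}$ equal $1/r$ on $(A\cap I_a)\times S$ and zero elsewhere. Then $y^{(a)}\in B(I_a)$, and $\sum_a(\bar z_a-\bar z_{a-1})y^{(a)}$ is the restriction of $\bar\xi[S]$ to $A$. Multiplying by $\lambda$ keeps it in $K(\bar z)$. □

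## 5 Size of Stronger Relaxations

We now allow arbitrary valid inequalities. Section 5.1 proves the lower bound on their number, and Section 5.2 proves a matching upper bound. Section 5.3 returns to the objective (2).

### 5.1 Lower Bound

Inequality (8) cuts off Example 1, but it depends on $S$. We show that, after a slight scaling, no valid inequality can cut off more than an exponentially small share of the choices of $S$.

**Proposition 5.** *Let $0<\varepsilon\le1$, let $r$ be a positive integer, and suppose $m\ge23kr/\varepsilon$. Let $z$ be a profile with at most $2r$ positive entries. Let $\xi\ge0$ satisfy $r\xi_i\le z_i$ and $\xi_1+\dots+\xi_i\le z_i$ for all $i$. If $S$ is a uniformly random set of $kr$ ORs, then for every real matrix $w$,*

$$\Pr\big[(1-\varepsilon/2)\,w\cdot\xi[S]>\Phi(z,w)\big]\le e^{-\varepsilon kr}.$$

*Proof.* Put $\lambda=1-\varepsilon/2$ and $f_j=\sum_iw_{i,j}\xi_i$. Let $U$ consist of $3kr$ ORs with the largest values $f_j$. We first show that the event fails whenever $H=S\cap U$ has at most $\varepsilon kr$ elements.

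Define

$$y'=\xi[H]+\frac{kr-|H|}{|U\setminus H|}\,\xi[U\setminus H].$$

For each $j\in S\setminus U$, the value $f_j$ is at most the average of $f$ over $U\setminus H$. Hence $w\cdot\xi[S]\le w\cdot y'$, and it suffices to prove $\lambda y'\in K(z)$.

The matrix $\xi[H]$ satisfies (7) with $\delta=\varepsilon$. By Proposition 2,

$$\lambda\,\xi[H]=\sum_{a:\,z_a>z_{a-1}}(z_a-z_{a-1})\,y^{(a)}\qquad\text{with }y^{(a)}\in B(I_a).$$

In each term, $|I_a|\le2r$ and $y^{(a)}$ vanishes outside the columns in $H$. For every $i\in I_a$, distribute the unused capacity $k-\sum_jy^{(a)}_{i,j}$ equally among the columns in $U\setminus H$. There are at least $2kr$ such columns, so each receives a total of at most $1$. The enlarged matrix still lies in $B(I_a)$.

The resulting point of $K(z)$ agrees with $\lambda y'$ on the columns in $H$. Its entry in row $i$ and column $j\in U\setminus H$ is

$$\frac{kz_i-\lambda|H|\xi_i}{|U\setminus H|}\ \ge\ \frac{\lambda(kr-|H|)\xi_i}{|U\setminus H|}=\lambda y'_{i,j}.$$

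Since $K(z)$ is down-closed, $\lambda y'\in K(z)$.

It remains to bound the probability that $|S\cap U|\ge l$, where $l=\lfloor\varepsilon kr\rfloor+1$. A union bound over sets of $l$ draws gives

$$\Pr[|S\cap U|\ge l]\le\binom{kr}{l}\Big(\frac{3kr}{m}\Big)^l\le\Big(\frac{3e\,kr}{\varepsilon m}\Big)^l\le\Big(\frac{3e}{23}\Big)^l\le e^{-\varepsilon kr},$$

where the last step uses $3e^2<23$. □

To apply this result, fix $x\in\mathcal X$ and substitute it into a valid inequality for $\mathcal P$. The inequality becomes $\sum_\tau w^\tau\cdot y^\tau\le w_0$, and Proposition 1 gives $w_0\ge\sum_\tau\Phi(z^\tau,w^\tau)$. Therefore a point with $y^\tau\in K(z^\tau)$ for all $\tau\ne t$ can violate it only if

$$w^t\cdot y^t>\Phi(z^t,w^t).\tag{9}$$

**Proposition 6.** *Let $0<\varepsilon\le1/e$. Let $r\ge1/\varepsilon$ be an integer with $n\ge2r-1$ and $m\ge23kr/\varepsilon$. Every relaxation of strength at least $1-1/e+\varepsilon$ has size at least $(|T|-1)\,e^{\varepsilon kr}$.*

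*Proof.* Put $\alpha=1-1/e+\varepsilon$ and $\lambda=1-\varepsilon/2$, and use the notation of Example 1. For $t\ge2$ and $|S|=kr$, let $p(t,S)$ be the point with $x=\bar x$, $y^t=\lambda\bar\xi[S]$ and no other assignments. By (6),

$$\alpha\lambda\ge1-1/e+\varepsilon/2>\gamma_r.$$

By Example 1, a relaxation of strength at least $\alpha$ contains none of these points. Each must violate one of its added inequalities.

Fix one valid inequality. Proposition 2 gives $\frac12\bar\xi[S]\in K(\bar z)$ for all $S$ of size $kr$. Thus, for $t\ne t'$, the midpoint of $p(t,S)$ and $p(t',S')$ lies in $\operatorname{conv}(\mathcal P)$. The inequality can therefore cut off points from only one period.

Within that period, (9) and Proposition 5 show that it cuts off at most a fraction $e^{-\varepsilon kr}$ of the points. Each of the $|T|-1$ periods thus needs at least $e^{\varepsilon kr}$ inequalities of its own. □

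### 5.2 Upper Bound and the Threshold

An exponential number of inequalities is enough to come arbitrarily close to the convex hull.

**Proposition 7.** *For all $n,m,k,|T|$ and $0<\varepsilon<1$, there is a relaxation of strength at least $1-\varepsilon$ and size at most*

$$|T|\exp\!\big(O(\varepsilon^{-3}\log^2(2/\varepsilon))\,(n+m)\big),$$

*where the implied constant is absolute.*

The proof is in Appendix A. We split an arbitrary weight matrix in (5) into pieces whose weights and on-duty probabilities have bounded range. The inequality for each piece is then approximated using a bounded number of dual prices for each anesthesiologist and each OR.

**Theorem 1.** *Fix $k$, and let $m=\Theta(n)$ and $|T|\ge2$. Let $N(\alpha)$ be the least size of a relaxation with strength at least $\alpha$.*

*(a) If $\alpha\le1-1/e$, then $N(\alpha)\le n(m+1)|T|$, as witnessed by $\mathcal F_{\rm VI}$.*

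*(b) If $1-1/e<\alpha<1$ is fixed, then $N(\alpha)=|T|\,2^{\Theta(n)}$ as $n\to\infty$, uniformly in $|T|$.*

*Proof.* Part (a) follows from Proposition 3 by counting (1d) and (3). For the lower bound in (b), apply Proposition 6 with

$$\varepsilon=\alpha-(1-1/e),\qquad r=\min\{\lceil n/2\rceil,\lfloor\varepsilon m/(23k)\rfloor\}=\Theta(n).$$

For the upper bound, apply Proposition 7 with $\varepsilon=1-\alpha$. □

### 5.3 Effect on the LP Bound of `SASH`

Strength ranges over more objectives than `SASH` uses. In particular, (2) charges all anesthesiologists the same relief cost. We now show that a constant loss remains for (2). Let $\mathrm{LB}(\mathcal F)$ be the LP bound obtained by replacing $\mathcal P$ with $\mathcal F$ in that model.

**Proposition 8.** *Let $|T|=3$ and $0<\varepsilon\le1$. Let $r\ge1/\varepsilon$ be an integer with $23kr/\varepsilon\le m\le kn/2$. For every relaxation $\mathcal F$ of size less than $e^{\varepsilon kr}$, there is a two-scenario instance of `SASH` with $\mathrm{LB}(\operatorname{conv}(\mathcal P))>0$ and*

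$$\mathrm{LB}(\mathcal F)\le\big(\tfrac78+2\varepsilon\big)\,\mathrm{LB}(\operatorname{conv}(\mathcal P)).$$

*Proof.* For $l=1,\dots,2r$, put $z_{n-2r+l}=\max\{l,r\}/(2r)$ and $\xi_{n-2r+l}=1/(2r)$. Set all earlier entries to zero. These vectors satisfy the hypotheses of Proposition 5. Fix $x\in\mathcal X$ with profiles $z^1=(1,\dots,1)$, $z^2=z$ and $z^3=0$.

For each $S$ of size $kr$, set $y^2=(1-\varepsilon/2)\xi[S]$ and $y^3=0$. Let $y^1$ agree with $y^2$ on $S$, and let it assign the other ORs fully to the first $n-2r$ anesthesiologists. This is possible because $k(n-2r)\ge m$. Then $y^1\in K(z^1)$ and $y^3\in K(z^3)$. By (9), Proposition 5 and a union bound, this point lies in $\mathcal F$ for some $S$. Fix such an $S$.

Let the ORs outside $S$ finish in period 1. The ORs in $S$ all finish in period 2 with probability $1-\varepsilon/2$, and all finish in period 3 otherwise. Set

$$c_t=k(t-1),\qquad c^h=2r/\varepsilon,\qquad c^u=2.$$

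The constructed point has relief cost $k(5r+1)/4$. Its handoff cost is at most $kr/2$, all of it incurred at the end of period 2. Its under-staffing cost is $\varepsilon kr$ in each of the three periods. Hence $\mathrm{LB}(\mathcal F)\le(7/4+4\varepsilon)kr$.

Now take any $(x,y)\in\operatorname{conv}(\mathcal P)$ and any feasible $\eta$. Put

$$Y=\sum_{i\in I}\sum_{j\in S}y_{i,j,2},\qquad Y'=\sum_{i>n-r}\sum_{j\in S}y_{i,j,2}.$$

The relief cost is $k\sum_i(z_{i,2}+z_{i,3})$. By (1d), the handoff cost is at least

$$r\sum_{j\in S}\eta_{j,2}\ \ge\ \sum_{i>n-r}\sum_{j\in S}(y_{i,j,2}-y_{i,j,3})\ \ge\ Y'-k\sum_iz_{i,3}.$$

Inequality (8) gives $Y\le k\sum_{i>n-r}z_{i,2}$, and (1d) gives $Y-Y'\le k\sum_{i\le n-r}z_{i,2}$. Relief and handoffs therefore cost at least $2Y$ together. Under-staffing costs $2(kr-Y)$ in period 2 and is nonnegative in the other periods. Thus $\mathrm{LB}(\operatorname{conv}(\mathcal P))\ge2kr$. □

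## 6 Conclusion

The inequalities of Sinha et al. come from subsystems with one anesthesiologist or one OR, yet they approximate the whole first-stage hull with strength above $1-1/e$. When $k$ is fixed and the numbers of anesthesiologists and ORs grow proportionally, every constant improvement in the same variables takes exponentially many inequalities.

The lower bounds have a definite scope. The size bounds are asymptotic and give no information for a department with 18 ORs, although Propositions 3 and 4 apply there. They do not restrict cuts generated for a particular objective, and Proposition 8 does not cover new inequalities involving the handoff variables. The restriction to the original variables is essential, since (4) can be modeled with one copy of the assignment variables for each possible on-duty set.

Progress on large instances should therefore be sought in separation of inequalities such as (8), in auxiliary variables, or in stronger handoff constraints. Two questions remain open: the exact strength of $\mathcal F_{\rm VI}$ for each finite $n$ and $m$, and the best constant in Proposition 8.

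## References

Balas E (1998) Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics* 89:3–44.

Chen B, van Vliet A, Woeginger GJ (1995) An optimal algorithm for preemptive on-line scheduling. *Operations Research Letters* 18(3):127–131.

Cho Y, Sahni S (1981) Preemptive scheduling of independent jobs with release and due times on open, flow and job shops. *Operations Research* 29(3):511–522.

Conforti M, Di Summa M, Faenza Y (2020) Balas formulation for the union of polytopes is optimal. *Mathematical Programming* 180:311–326.

Demange G, Gale D (1985) The strategy structure of two-sided matching markets. *Econometrica* 53(4):873–888.

Faenza Y, Sanità L (2015) On the existence of compact ε-approximated formulations for knapsack in the original space. *Operations Research Letters* 43(3):339–342.

Goemans MX (1995) Worst-case comparison of valid inequalities for the TSP. *Mathematical Programming* 69:335–349.

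Gonzalez T, Sahni S (1976) Open shop scheduling to minimize finish time. *Journal of the ACM* 23(4):665–679.

Gupta M, Peng R (2013) Fully dynamic (1+ε)-approximate matchings. *Proceedings of FOCS 2013*, 548–557.

Hochbaum DS, Maass W (1985) Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32(1):130–136.

Kaibel V, Weltge S (2015) Lower bounds on the sizes of integer programs without additional variables. *Mathematical Programming* 154:407–425.

Kolliopoulos SG, Moysoglou Y (2013) Exponential lower bounds on the size of approximate formulations in the natural encoding for capacitated facility location. arXiv:1312.1819.

Rath S, Rajaram K, Mahajan A (2017) Integrated anesthesiologist and room scheduling for surgeries: Methodology and application. *Operations Research* 65(6):1460–1478.

Shapley LS, Shubik M (1971) The assignment game I: The core. *International Journal of Game Theory* 1:111–130.

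Sinha A, Bansal A, Ozaltin O, Russell M. Relief-based anesthesiologist scheduling with stochastic surgery durations. Manuscript.

Tsang MY, Shehadeh KS, Curtis FE, Hochman BR, Brentjens TE (2024) Stochastic optimization approaches for an operating room and anesthesiologist scheduling problem. *Operations Research* 73(3):1430–1458.

Wax DB, McCormick PJ (2017) A real-time decision support system for anesthesiologist end-of-shift relief. *Anesthesia & Analgesia* 124(2):599–602.

## Appendix A: Proofs of Propositions

Both proofs use LP duality in the form

$$\nu(A,w)=\min\Big\{k\sum_{i\in A}u_i+\sum_{j\in J}v_j\ :\ u,v\ge0,\ \ u_i+v_j\ge w_{i,j}\ \ \forall i\in A,\ j\in J\Big\}.\tag{10}$$

**Proof of Proposition 2.** Rows with $z_i=0$ vanish in $y$ and can be deleted, so assume $z_1>0$. Put $\beta=(1-\delta/d)^d$.

*Step 1: Cumulative loads.* Define $\rho_{i,j}(s)=y_{i,j}/(\delta z_i)$ for $\beta z_i<s\le z_i$, and $\rho_{i,j}(s)=0$ otherwise. Then

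$$\int_0^\infty\rho_{i,j}(s)\,ds=\frac{1-\beta}{\delta}\,y_{i,j},\qquad\qquad\sum_j\rho_{i,j}(s)\le k.\tag{11}$$

We claim that

$$\int_0^{z_a}\sum_i\rho_{i,j}(s)\,ds\le z_a\qquad\forall a\in I,\ j\in J.\tag{12}$$

The left side equals $\delta^{-1}\sum_iy_{i,j}g_i$, where $g_i=(\min\{1,z_a/z_i\}-\beta)^+$. The sequence $g_i$ is nonnegative and nonincreasing. With $g_{n+1}=0$, summation by parts and (7) give

$$\sum_iy_{i,j}g_i\le\sum_iz_i(g_i-g_{i+1})=\sum_i(z_i-z_{i-1})g_i.$$

Let $z_a=\zeta_0<\zeta_1<\dots<\zeta_p$ be the distinct entries $\zeta$ of $z$ with $\beta\zeta<z_a\le\zeta$. Then $p+1\le d$, and the last sum equals

$$(1-\beta)\zeta_0+\sum_{l=1}^p(\zeta_l-\zeta_{l-1})\Big(\frac{\zeta_0}{\zeta_l}-\beta\Big)=\zeta_0\Big(p+1-\sum_{l=1}^p\frac{\zeta_{l-1}}{\zeta_l}-\beta\,\frac{\zeta_p}{\zeta_0}\Big).$$

The $p+1$ subtracted terms have product $\beta$. Append $d-p-1$ terms equal to $1$ and apply the arithmetic–geometric mean inequality. The expression is then at most $\zeta_0(d-d\beta^{1/d})=\delta z_a$. This proves (12).

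*Step 2: Monotone prices.* Fix $w\ge0$. There are optimal solutions $(u^a,v^a)$ of (10) for $A=I_a$ such that $v^1\ge v^2\ge\dots\ge v^n$. This is a classical property of assignment markets (Shapley and Shubik 1971, Demange and Gale 1985), and we include the short argument.

Given $(u^a,v^a)$, let $(u,v)$ be optimal for $I_{a+1}$. With maxima and minima taken entrywise, the pair $(\max\{u,u^a\},\min\{v,v^a\})$ is feasible for $I_{a+1}$. The pair $(\min\{u,u^a\},\max\{v,v^a\})$, extended by $u^a_a$ in row $a$, is feasible for $I_a$. Their objective values sum to $\nu(I_{a+1},w)+\nu(I_a,w)$, so both are optimal. Take the first pair as $(u^{a+1},v^{a+1})$.

For $z_{a-1}<s\le z_a$ we have $A_z(s)=I_a$, and we put $(u(s),v(s))=(u^a,v^a)$. If $\rho_{i,j}(s)>0$, then $i\in A_z(s)$, so $w_{i,j}\le u_i(s)+v_j(s)$. By (11),

$$\frac{1-\beta}{\delta}\,w\cdot y\ \le\ \int_0^{z_n}k\sum_{i\in A_z(s)}u_i(s)\,ds+\sum_j\int_0^{z_n}v_j(s)\sum_i\rho_{i,j}(s)\,ds.$$

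With $v^{n+1}=0$, we have $v_j(s)=\sum_a(v^a_j-v^{a+1}_j)\,\mathbf 1[s\le z_a]$, and all coefficients are nonnegative. By (12), the last integral is at most $\int_0^{z_n}v_j(s)\,ds$. The right side is therefore at most $\int_0^{z_n}\nu(A_z(s),w)\,ds=\Phi(z,w)$.

By (5), $\delta^{-1}(1-\beta)\,y\in K(z)$. The final claim follows from $(1-\beta)/\delta\ge(1-e^{-\delta})/\delta\ge1-\delta/2$. □

**Proof of Proposition 7.** Put $q=\lceil7/\varepsilon\rceil$, $W=q^q$ and $D=q^2\lceil\log_2q\rceil$. Choose a level $\ell(i)\in\{0,\dots,D\}$ for each $i$. Choose also integers $u^l_i,v^l_j\in\{0,\dots,W\}$ for all $i$, $j$ and $l=1,\dots,D$. These choices define a matrix

$$\hat w_{i,j}=\begin{cases}\min_{1\le l\le\ell(i)}\,(u^l_i+v^l_j)&\text{if }\ell(i)\ge1,\\0&\text{if }\ell(i)=0.\end{cases}\tag{13}$$

Let $\mathcal W$ be the set of all such matrices. Our relaxation consists of the inequalities

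$$\hat w\cdot y^t\le\Phi(z^t,\hat w)\qquad\forall\hat w\in\mathcal W,\ t\in T.$$

They are linear in $(x,y)$ and valid by Proposition 1. Since $|\mathcal W|\le(D+1)^n(W+1)^{D(n+m)}$, the size is as claimed.

Fix a profile $z$ and a matrix $y\ge0$ with $\hat w\cdot y\le\Phi(z,\hat w)$ for all $\hat w\in\mathcal W$. By (5) and Proposition 1, it suffices to prove $(1-7/q)\,w\cdot y\le\Phi(z,w)$ for every $w\ge0$.

The indicator matrix of each row belongs to $\mathcal W$, so $y$ vanishes on rows with $z_i=0$. We may assume that $w$ vanishes there too. Throughout, we use that $\nu(A,w)$ is nondecreasing in both arguments.

*Step 1: Matrices of bounded range.* Call a nonzero matrix $w\ge0$ *narrow* if two conditions hold:

- its positive entries are within a factor $q^{q-1}$ of each other;
- the values $z_i$ on its nonzero rows are positive and within a factor $q^{q-1}$ of each other.

With $\theta=1+1/q$, we claim that

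$$w\cdot y\le\theta^2\,\Phi(z,w)\qquad\text{for every narrow }w.\tag{14}$$

Scale $w$ so that its smallest positive entry is $q$, and round all entries up to integers. The resulting matrix $w'$ satisfies $w\le w'\le\theta w$ and has entries at most $W$.

Let $\zeta$ be the smallest $z_i$ on a nonzero row. Put $s_0=0$ and $s_l=\zeta\theta^{l-1}$ for $l\ge1$. For a nonzero row $i$, let $\ell(i)$ be the least $l$ with $z_i\le s_l$. Since $\theta^q\ge2$, we have $1\le\ell(i)\le D$. Put $\ell(i)=0$ on the other rows, and let $A_l=\{i:\ell(i)\ge l\}$.

By total unimodularity, (10) has an integral optimal solution $(u^l,v^l)$ for $A_l$ and $w'$, with entries at most $W$. Extend $u^l$ by zeros outside $A_l$. The matrix $\hat w$ given by (13) satisfies $\hat w\ge w'$.

Let $s_{l-1}<s\le s_l$ with $l\le D$. Every $i\in A_z(s)$ has $\ell(i)=0$ or $\ell(i)\ge l$. Hence $(u^l,v^l)$ is feasible in (10) for $A_z(s)$ and $\hat w$. Also $A_l\subseteq A_z(s/\theta)$. It follows that

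$$\nu(A_z(s),\hat w)\le\nu(A_l,w')\le\nu(A_z(s/\theta),w').$$

For $s>s_D$ the left side is zero. Integration gives $\Phi(z,\hat w)\le\theta\,\Phi(z,w')\le\theta^2\,\Phi(z,w)$. Since $w\cdot y\le\hat w\cdot y\le\Phi(z,\hat w)$, this proves (14).

*Step 2: Splitting an arbitrary matrix.* We use the shifting technique of Hochbaum and Maass (1985). Give each positive entry of $w$ the two indices $\lfloor\log_qz_i\rfloor$ and $\lfloor\log_qw_{i,j}\rfloor$. For each of the two indices, some residue class modulo $q$ contributes at most a $1/q$ share of $w\cdot y$. Set the entries in these two classes to zero. The remaining matrix $\tilde w\le w$ satisfies

$$\tilde w\cdot y\ge(1-2/q)\,w\cdot y.\tag{15}$$

The surviving values of each index fall into runs of $q-1$ consecutive integers. Write $\tilde w=\sum_gw^g$ according to the run of the first index, and $w^g=\sum_fw^{g,f}$ according to the run of the second, omitting zero matrices. Every $w^{g,f}$ is narrow. Two values of $z_i$, or of $w_{i,j}$, that lie $l$ runs apart differ by a factor greater than $q^l$.

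*Step 3: Recombining the pieces.* Let $\mu_g$ and $M_g$ be the smallest and largest $z_i$ on the nonzero rows of $w^g$. The intervals $(\mu_g/q,M_g]$ are pairwise disjoint. The function $s\mapsto\nu(A_z(s),w^g)$ is constant on $(0,\mu_g]$ and zero beyond $M_g$. Its integral over $(\mu_g/q,M_g]$ is thus at least $(1-1/q)\,\Phi(z,w^g)$. Since $w\ge w^g$ for every $g$,

$$\sum_g\Phi(z,w^g)\le\frac q{q-1}\,\Phi(z,w).\tag{16}$$

To combine the weight classes we merge matchings greedily, as in Gupta and Peng (2013). Fix $g$ and $A\subseteq I$. Replace each member of $A$ by $k$ copies, so that $\nu(A,\cdot)$ is a maximum matching weight. For each $f$, take a maximum-weight matching for $w^{g,f}$ that uses only edges of positive weight. Scan all these edges by decreasing weight, and keep an edge if it meets no edge already kept.

Every rejected edge meets a kept edge from a higher run. A kept edge of weight $\omega$ meets at most two edges from each lower run, and their total weight is at most $2\omega\sum_{l\ge1}q^{-l}=2\omega/(q-1)$. The kept edges form a matching, so $\sum_f\nu(A,w^{g,f})\le\frac{q+1}{q-1}\,\nu(A,w^g)$. Taking $A=A_z(s)$ and integrating gives

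$$\sum_f\Phi(z,w^{g,f})\le\frac{q+1}{q-1}\,\Phi(z,w^g).\tag{17}$$

Apply (14) to every $w^{g,f}$ and combine with (15)–(17). This yields

$$\Phi(z,w)\ \ge\ \Big(1-\frac2q\Big)\Big(1-\frac1q\Big)^2\Big(1+\frac1q\Big)^{-3}w\cdot y\ \ge\ \Big(1-\frac7q\Big)\,w\cdot y,$$

as required. □
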